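# Negative Robust Learning Results for Horn Programs with Invented Predicates and Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the robust learnability of a single Horn clause when the learner may answer with an arbitrary function-free Horn program, using any number of clauses, invented predicates and recursion. Unless NP has randomized quasi-polynomial time algorithms, no efficient learner finds a program of error $1/2-\gamma$, even when one clause over $n$ unary predicates has error at most $\gamma=2^{-(\log n)^{0.49}}$. Equivalently, monotone conjunctions cannot be weakly agnostically learned by monotone circuits. Under RP ≠ NP alone, we obtain a similar result for arbitrarily many clauses without invented predicates. We then derive consequences for determinate and local clauses, and for PAC learning.

## 1 INTRODUCTION AND MOTIVATION

Inductive Logic Programming (ILP) systems fit Horn programs to data which, as a rule, no short program explains exactly. Robust learning (Höffgen and Simon, 1992), also called agnostic learning (Kearns et al., 1992), models this situation: the learner must do almost as well as the best member of a reference class. Jappy, Nock and Gascuel (1996) proved that if RP ≠ NP, the class $k$-HORN of sets of $k$ function-free non recursive clauses is not robustly learnable for any constant $k$. Their theorem concerns learners which return $k$ clauses and come within an inverse polynomial of the optimum.

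Both limitations have since been relaxed in the Boolean setting. Even when some conjunction is almost always correct, it is NP-hard to beat random guessing by a constant margin with a conjunction (Feldman et al., 2009), a CNF of constant width (Khot and Saket, 2008), or a halfspace (Feldman et al., 2012). Ghoshal and Saket (2021) extended this to any function of a constant number of halfspaces, which covers $k$-HORN for constant $k$. Hardness for arbitrary hypotheses follows from the hardness of learning DNF, but this rests on average-case or cryptographic assumptions (Daniely and Shalev-Shwartz, 2016), (Vardi, 2026), and there are barriers to basing it on the hardness of NP (Applebaum et al., 2008).

These worst-case results do not address a standard remedy in ILP, which is to invent predicates. The remedy is effective in the PAC model. A union of two conjunctions is hard to learn as such, but easy to learn as a 2-CNF (Pitt and Valiant, 1988), and a monotone 2-CNF is a Horn program with one invented predicate per disjunction. On unary examples, Horn programs have the power of monotone circuits. The closest result for such hypotheses is due to Cavalar et al. (2026): under the randomized Exponential Time Hypothesis, monotone *formulas* are not efficiently PAC-learnable by monotone circuits.

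In this paper, we show that neither predicate invention nor recursion helps to learn even *one* clause robustly (Theorem 1). We assume that NP is not contained in RQP, randomized quasi-polynomial time. This is weaker than the randomized Exponential Time Hypothesis, but stronger than RP ≠ NP. Under RP ≠ NP itself, we remove both the bound on $k$ and the requirement of near optimality from the theorem of Jappy et al. (Theorem 2). Unlike the Boolean results above, ours rely on the absence of negation in Horn programs.

Section 2 fixes the setting, and section 3 proves the two theorems. Section 4 draws their consequences, which include a strengthening of the result of Cavalar et al. Section 5 discusses their limits.

## 2 FORMAL PRELIMINARIES

Logarithms are in base 2, and quasi-polynomial means $2^{(\log n)^{O(1)}}$. A monotone circuit has binary AND and OR gates, and may use the constants 0 and 1.

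### 2.1 Learning Horn Programs

Our reductions use one constant $o$, a target predicate $goal$, and unary predicates $a_0,\dots,a_n$. As in (Jappy et al., 1996), the background knowledge is incorporated in the examples. These have the form

$$goal(o)\leftarrow\bigwedge_{i\in I}a_i(o).$$

A *simple clause* has the form $goal(X)\leftarrow\bigwedge_{i\in T}a_i(X)$. It θ-subsumes the example exactly when $T\subseteq I$. A member of $k$-HORN covers an example if one of its clauses θ-subsumes it.

A *Horn program* is any finite set of definite clauses without function symbols or constants. It may be recursive and may use new predicates of any arity. Its size is its number of literals. It covers an example if, together with the body of the example, it entails $goal(o)$.

**Lemma 1** *On these examples, a function-free clause either θ-subsumes nothing or is equivalent to a simple clause. A Horn program of size $S$ can be converted in polynomial time into an equivalent monotone circuit with at most $S^2$ gates.*

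**Proof** Every variable must be mapped to $o$, which gives the first claim. It also makes a program propositional, with one atom per predicate. Forward chaining then stabilizes within $S$ rounds, and each round costs at most $S$ gates. □

### 2.2 Weak Robust Learning

The error of a hypothesis $h$, for a concept $c$ and a distribution $\mathcal D$, is $P_{\mathcal D}(h\ne c)$. A robust learner for a class $\mathcal H$ must, for all $c$ and $\mathcal D$, return with probability $1-\delta$ a member of $\mathcal H$ whose error is within $\epsilon$ of the best in $\mathcal H$. Its time is polynomial in $1/\epsilon$, $1/\delta$, the size of the examples and the size of a smallest optimal hypothesis. We ask for much less.

**Definition 1 (Weak robust learning)** *Let $\gamma=\gamma(n)$. A $\gamma$-weak learner using $\mathcal H$ is an algorithm which, whenever some simple clause has error at most $\gamma$, returns with probability at least $2/3$ a member of $\mathcal H$ of error at most $1/2-\gamma$.*

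Only the running time limits the size of the hypothesis.

**Lemma 2** *If $k$-HORN is robustly learnable for some constant $k\geq1$, then there is a polynomial time $\gamma$-weak learner using $k$-HORN for every $\gamma\le1/6$.*

**Proof** By Lemma 1, some optimal hypothesis has size $O(kn)$. Take $\epsilon=\delta=1/6$. The error obtained is at most $\gamma+1/6\le1/2-\gamma$. □

## 3 NEGATIVE RESULTS FOR FUNCTION-FREE HORN PROGRAMS

**Theorem 1** *Let $0<\theta<1/2$ and $\gamma=2^{-(\log n)^\theta}$. If NP ⊄ RQP, there is no quasi-polynomial time $\gamma$-weak learner using Horn programs.*

### 3.1 The reduction

The proof rests on two properties, established in sections 3.2 and 3.3. Hypergraphs may have repeated edges. The density of a vertex set is the fraction of all vertices that it contains. We write $\nu$ for the size of an instance of 3-SAT, and assume $\nu$ large.

**(P1.1)** *There is an absolute constant $C$ with the following property. Fix an integer $A\ge1$, and let $w=2^{\lceil\log\nu\rceil^A}$ and $L=w^8$. From an instance of 3-SAT we can construct, in quasi-polynomial time, a hypergraph $(V,E)$ and numbers $\omega,\beta\in(0,1)$ such that:*

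- *if the instance is satisfiable, some set of density at most $\omega/L$ contains at least $\beta|E|$ edges;*
- *otherwise, every set of density at most $\omega$ contains fewer than $\beta|E|/L$ edges.*

*Moreover $\log|E|\le(\log L)^2(\log\nu)^C$, and $\omega|V|\ge L$ and $\beta|E|\ge2L$ are powers of two.*

Call *$p$-sample* the set of edges meeting a random vertex set, in which each vertex is placed independently with probability $p$. We identify a set of edges with its indicator vector.

**(P1.2)** *Consider a hypergraph with $n\ge2$ edges, and integers $w\ge1$ and $\mu\ge2$. Suppose that each set of at least $\mu$ edges is disjoint from a $p$-sample with probability at most $n^{-8w}$. Let $Z^+$ be the union of $2w$ independent $p$-samples, and let $Z^-$ contain each edge independently with probability $\sigma$. Put $B=32w^2\mu\log n$, and suppose $B\sigma\le1/2$. Then every monotone circuit $g$ with $S$ gates satisfies*

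$$P(g(Z^-)=1)-P(g(Z^+)=1)\le3B\sigma+S2^{-w}.$$

**Proof of Theorem 1** Choose $A$ with $\theta(2A+C)<A$ and apply (P1.1). Put $n=|E|$, and identify $a_1,\dots,a_n$ with the edges. Our choice of $A$ gives $\gamma\ge8/w$. Set

$$p=\frac{w^6}{\omega|V|},\qquad \sigma=\frac{w}{\beta|E|},\qquad \mu=\frac{\beta|E|}{L}.$$

The distribution gives weight $1/2$ to each of two kinds of examples. A positive example contains all predicates except $a_0$ and those in $Z^+$. A negative example contains all predicates except those in $Z^-$. The only role of $a_0$ is to make the label a function of the example.

Suppose the learner exists. Run it on this distribution, stopping it at its time bound, which is quasi-polynomial in $\nu$.

- **Case 1: the instance is satisfiable.** Let $W$ be the set given by (P1.1), and take the simple clause formed by the edges inside $W$. It rejects a positive example only if one of the $2w$ random vertex sets meets $W$. This has probability at most $2wp|W|\le2/w$. It covers a negative example with probability at most $(1-\sigma)^{\beta|E|}\le e^{-w}$. Its error is thus at most $\gamma$. So, with probability at least $2/3$, the learner returns a program of error at most $1/2-8/w$.

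- **Case 2: the instance is not satisfiable.** Any $\mu$ edges cover more than $\omega|V|$ vertices, so a $p$-sample misses them with probability at most $e^{-w^6}\le n^{-8w}$. Also $B\sigma=32(\log n)/w^5$, so (P1.2) applies.

  Since $w\ge\nu$, any program $h$ returned has size at most $2^{w/4}$. Let $g(Z)=1$ when $h$ rejects the example containing $a_0$ and all edges outside $Z$. By Lemma 1 and De Morgan's laws, $g$ has a monotone circuit with at most $2^{w/2}$ gates. Removing $a_0$ cannot turn a rejected example into a covered one. Hence the error of $h$ is at least
  $$\tfrac12P(g(Z^+)=1)+\tfrac12P(g(Z^-)=0)\ \ge\ \tfrac12-\tfrac12\left(3B\sigma+2^{-w/2}\right)\ \ge\ \tfrac12-\tfrac1w.$$

Estimating the error of the output on $O(w^2)$ fresh examples distinguishes the two cases. This decides 3-SAT in quasi-polynomial time with bounded error. Self-reduction, followed by a check of the assignment found, makes the error one-sided. □

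### 3.2 Proof of (P1.2)

We use the approximation method of Razborov (1985), with sunflowers obtained from Janson's inequality as in (Rossman, 2014). Cavalar et al. (2025) give a recent example of adapting such sunflowers to a distribution. The difficulty here is that the edges of a $p$-sample are strongly dependent, and we only control the probability of missing a given set. The next two properties show that this suffices.

Put $\rho=1/\mu$, and let $f(T)$ be the probability that a $p$-sample is disjoint from $T$.

**(P1.3)** *There is a set $T_0$ of fewer than $\mu$ edges such that $f(T)\le(1-\rho)^{|T|}+3n^{-8w}$ for all $T\subseteq E\setminus T_0$.*

Indeed, choose $T_0$ maximal subject to $|T_0|<\mu$ and $f(T_0)\ge(1-\rho)^{|T_0|}$. The empty set qualifies, and $f(T_0)\ge1/3$. Since $f(T)=(1-p)^{|\bigcup T|}$, we have $f(T)f(T_0)\le f(T\cup T_0)$. Let $T$ be nonempty and disjoint from $T_0$. If $|T\cup T_0|<\mu$, maximality gives $f(T)\le(1-\rho)^{|T|}$. Otherwise $f(T)\le3n^{-8w}$.

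**(P1.4)** *Let $1\le l\le2w$, and let $\mathcal F$ be a family of more than $B^l$ subsets of $E\setminus T_0$, each of size $l$. Suppose that, for $1\le j\le l$, any $j$ edges lie together in at most $B^{l-j}$ members. Then $Z^+$ contains a member of $\mathcal F$, except with probability at most $2n^{-4w}$.*

Order each member as a tuple $(e_1,\dots,e_l)$, and let $Z_1,\dots,Z_l$ be the first $l$ samples forming $Z^+$. We bound the probability that no tuple lies in $Z_1\times\dots\times Z_l$.

When all factors but the $i$-th are fixed, this event says that the $i$-th factor misses a certain subset of $E\setminus T_0$. Replace that factor by a set containing each edge independently with probability $\rho$. By (P1.3), the probability of the event decreases by at most $3n^{-8w}$. Replacing all factors in turn therefore costs at most $6wn^{-8w}\le n^{-4w}$.

After the replacements, the number $X$ of tuples in the product has mean $|\mathcal F|\rho^l$. Janson's inequality (Janson et al., 2000) gives $P(X=0)\le\exp(-(\mathbb EX)^2/(2\Lambda))$. Here $\Lambda$ sums, over ordered pairs of tuples agreeing in some position, equal pairs included, the probability that both are present. We have

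$$\Lambda\le|\mathcal F|\sum_{j=1}^l\binom ljB^{l-j}\rho^{2l-j}\le(\mathbb EX)^2\left(\Big(1+\frac1{B\rho}\Big)^l-1\right)\le(\mathbb EX)^2\frac{2l}{B\rho}.$$

Thus $P(X=0)\le\exp(-B\rho/(4l))\le n^{-4w}$, which proves (P1.4).

We can now prove (P1.2). Set the inputs in $T_0$ to zero. This can only decrease $g(Z^+)$, and it changes $g(Z^-)$ with probability at most $\mu\sigma\le B\sigma$.

A family of sets *accepts* $Z$ if one of its members is contained in $Z$. It is *tame* if, for every set $Y$ and every $l\ge1$, at most $B^l$ members of size $|Y|+l$ contain $Y$. We attach to each node of the circuit a tame family of sets of size at most $w$. An input $e$ receives $\{\{e\}\}$, and the constants 0 and 1 receive $\emptyset$ and $\{\emptyset\}$. At a gate we take three steps.

1. For OR, take the union of the two incoming families. For AND, take all unions of one member of each. This computes the gate exactly on the incoming families, with sets of size at most $2w$.

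2. While the family is not tame, choose a violating pair $(Y,l)$ with $l$ minimal, and replace all members containing $Y$ by $Y$ itself. This can only enlarge the collection of accepted inputs. By minimality, the members of size $|Y|+l$ containing $Y$ satisfy the hypotheses of (P1.4) once $Y$ is removed from them. So the answer on $Z^+$ changes with probability at most $2n^{-4w}$. Each replacement shrinks the family, so there are at most $n^{2w}$ of them. The total probability of a change is at most $2^{-w}$.

3. Delete the members of size greater than $w$. This can only reduce the collection of accepted inputs. By tameness with $Y=\emptyset$, the answer on $Z^-$ changes with probability at most $\sum_{l>w}(B\sigma)^l\le2^{-w}$.

By induction on the gates, except with probability $S2^{-w}$, the circuit accepts $Z^+$ whenever the output family does. Likewise, except with probability $S2^{-w}$, the output family accepts $Z^-$ whenever the circuit does.

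If the output family contains $\emptyset$, then $P(g(Z^+)=1)\ge1-S2^{-w}$. Otherwise it accepts $Z^-$ with probability at most $\sum_{l\ge1}(B\sigma)^l\le2B\sigma$, and the original circuit satisfies $P(g(Z^-)=1)\le3B\sigma+S2^{-w}$. Either conclusion gives (P1.2). □

### 3.3 Proof of (P1.1)

Gaps of this kind come from the quasi-random PCP of Khot (2006), developed by Khot and Saket (2016) and Hair and Sahai (2026). Their reductions are stated with more than quasi-polynomial running time, so we prove the version we need. From Khot we take the route through minimum distance and homogeneous constraints on a polynomial. From this line of work we also take the gain of one linear dependency per edge.

Put $m=\lceil\log\nu\rceil^2$, $d=6m$ and $s=10m$. Let $F$ be the field with $q=2^t$ elements, where $t$ is even, $t\le(\log\nu)^{O(1)}$ and $q>s$. We fix $t$ below. A *constraint* consists of points $p_1,\dots,p_s\in F^M$ and a linear subspace of $F^s$. A polynomial $P$ satisfies it if $(P(p_1),\dots,P(p_s))$ lies in that subspace. We repeatedly use the fact that a nonzero polynomial of degree $j$ vanishes on at most a fraction $j/q$ of the points.

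**(P1.5)** *For some $M=O(m^2t)$, we can list in time $q^{O(M)}$ a number of constraints which is a power of two, such that:*

- *if the instance is satisfiable, some nonzero polynomial of degree at most $d$ satisfies at least half of them;*
- *otherwise, every such polynomial satisfies at most a fraction $2d/q$ of them.*

Given a binary linear code and an integer $\Delta_0$, it is NP-hard to distinguish minimum distance at most $\Delta_0$ from minimum distance greater than $2\Delta_0$ (Cheng and Wan, 2012). Make the dimension a power of two, by taking direct sums with repetition codes of length $2\Delta_0+1$. Then take the tensor power of order $\lceil\log(32t)\rceil=O(\log\log\nu)$. Distance is multiplicative under tensor products. We thus obtain a code of length $N\le2^m$ and dimension $2^e$, and an integer $\Delta\le N$. The distance is at most $\Delta$ in the satisfiable case, and at least $32t\Delta$ otherwise.

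Choose $a\le m+1$ with $2\Delta\le2^a<4\Delta$. Choose binary vectors $b_1,\dots,b_N$ of length $t(m+1)$, any $t$ of which are linearly independent. Vandermonde columns over $GF(2^{m+1})$ will do. For $y=(y^1,\dots,y^a,y')$, with $y^j\in F^{t(m+1)}$ and $y'\in F^m$, put

$$I_i(y)=\prod_{j=1}^a(1+\langle y^j,b_i\rangle),\qquad G_i(y)=I_i(y)\,Y_i(y'),$$

where $Y_1,\dots,Y_N$ are distinct multilinear monomials. Index the rows of a generator matrix by $\{0,1\}^e$. Let $c_i(x)$ be the multilinear extension of its $i$-th column, and put $H(y,x)=\sum_iG_i(y)c_i(x)$.

The polynomial $P$ has variables $(\lambda,y,x)$, with $\lambda\in F$ and $x\in F^e$. Fix distinct $\lambda_0,\dots,\lambda_{e+1}\in F$, with Lagrange polynomials $\ell_j$. Write $P_j=P(\lambda_j,\cdot,\cdot)$ and $R=P_{e+1}$. Consider the following identities, for $1\le j\le e$. The last line is the sum-check of Lund et al. (1992).

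$$P=\sum_{i=0}^{e+1}\ell_i(\lambda)P_i,\qquad R(y,x)=R(0,x),$$
$$R=(1+x_j)R|_{x_j=0}+x_jR|_{x_j=1},$$
$$P_0=HR,\qquad P_j=P_{j-1}|_{x_j=0}+P_{j-1}|_{x_j=1}.$$

Their solutions correspond bijectively to the multilinear polynomials $R(x)$, and have degree at most $5m+2\le d$. For a solution,

$$P_e(y,0)=\sum_iz_iG_i(y),\qquad z_i=\sum_{x\in\{0,1\}^e}R(x)c_i(x).$$

As $P$ ranges over the nonzero solutions, $z$ ranges over the nonzero words in the $F$-span of the code. This span has the same minimum distance as the code, as one sees by expanding $z$ in a basis of $F$ over $GF(2)$.

A random constraint checks all the identities at one uniform point. It also checks $P_e(y,0)=0$ at an independent $y$, where the $y^j$ are uniform *binary* vectors and $y'$ is uniform in $F^m$. These are homogeneous linear conditions on at most $5e+5\le s$ values of $P$, and we repeat points to reach $s$. We list one constraint per random choice. The $I_i(y)$ are then $t$-wise independent bits of mean $2^{-a}$.

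In the satisfiable case, take $z\neq0$ of weight at most $\Delta$. With probability at least $1/2$, all $I_i$ vanish on its support, and the constraint holds.

In the other case, a polynomial violating an identity passes with probability at most $2d/q$. Consider then a nonzero solution. The sum $X$ of the $I_i$ over the support of $z$ has mean $\bar X\ge8t$. For $t$-wise independent bits and even $t\ge4$, Bellare and Rompel (1994) prove $P(|X-\bar X|\ge b)\le8((t\bar X+t^2)/b^2)^{t/2}$. Since $t\geq8$, we get $P(X=0)\le8(3/8)^t\le1/q$. When $X\ne0$, the polynomial $\sum z_iG_i$ is nonzero in $y'$, and vanishes with probability at most $m/q$. This proves (P1.5).

**The hypergraph.** We use the line-point test of Arora and Sudan (2003), in the form of (Harsha et al., 2023, Theorem 1.5). There is an absolute $\tau>0$, which we may take at most $1/4$, such that the following holds whenever $\epsilon>\epsilon_0>(d/q)^\tau$. Suppose $\varphi:F^M\to F$ agrees, on average over lines, with the best univariate polynomial of degree at most $d$ on a fraction at least $\epsilon$ of the line. Then $\varphi$ agrees with some polynomial of degree at most $d$ on a fraction at least $\epsilon-\epsilon_0$ of $F^M$.

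Fix an even integer $J\ge12/\tau$ and set

$$\kappa=(sd+1)(d+1),\quad D=2\kappa+1,\quad Q=(4L)^{D+1},\quad q=Q^{JD},$$
$$\omega=2L/Q,\qquad\beta=Q^{1-D}/2,\qquad\eta=q^{-\tau/2}.$$

Then $t=O(m^6\log L)$, $\kappa\le q^{1/4}$ and $\eta\ge q^{-1/8}$. The vertex set is $V=F^M\times F$. Fix distinct $u_1,\dots,u_s\in F$, and let $\Pi(u)=\prod_j(u-u_j)$. A random edge is drawn as follows.

1. Choose a constraint. Let $\Gamma$ be the curve of degree less than $s$ with $\Gamma(u_j)=p_j$. Choose uniform $x',x''\in F^M$, and put $\psi(u,v)=\Gamma(u)+\Pi(u)x'+vx''$.
2. Let $\mathcal G$ be the space of polynomials $g(u,v)$, of degree at most $sd$ in $u$ and $d$ in $v$, such that $(g(u_j,0))_j$ lies in the subspace of the constraint. Its dimension and the total degrees of its members are at most $\kappa$.
3. Choose independent uniform $\xi_1,\dots,\xi_D\in F^2$, and put $x_i=\psi(\xi_i)$.
4. Choose $\alpha\in F^D$ uniformly subject to $\sum_i\alpha_ig(\xi_i)=0$ for all $g\in\mathcal G$. The edge is $\{(x_i,\alpha_i):i\le D\}$.

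For each choice in steps 1 and 3 we list $q^D$ edges, repeating the admissible $\alpha$ equally often. Then $|E|$ is a power of two, $|E|\ge q^D$, and $\log|E|=O((M+D)t)=O(m^{14}(\log L)^2)$. This gives the time and size claims of (P1.1).

**(P1.6)** *If the instance is not satisfiable, every $\varphi:F^M\to F$ satisfies*

$$\mathbb E\ \max_{g\in\mathcal G\setminus\{0\}}P_\xi\big(g(\xi)=\varphi(\psi(\xi))\big)\le5\eta,$$

*where the expectation is over step 1.*

We first put the line-point test in its usual list form. Let $\mathcal P$ be the set of polynomials of degree at most $d$ whose agreement with $\varphi$ is at least $\eta$. Then $|\mathcal P|\le2/\eta$. Indeed, $j=\lceil2/\eta\rceil$ of them would have agreement sets covering a fraction at least $j\eta-j^2d/(2q)>1$. Let $U$ be the union of their agreement sets.

Give $\varphi$ independent uniform values on $U$. A fixed polynomial matches $\eta q^M$ of these values with probability at most $(3/(\eta q))^{\eta q^M}\le2^{-\eta q^M}$. There are at most $q^{(d+1)^M}<2^{\eta q^M}$ polynomials. So, for some choice of values, every polynomial has agreement less than $2\eta$ with the modified function. By the line-point test with $\epsilon_0=\eta$, that function has average agreement less than $3\eta$ on lines.

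For fixed $u\notin\{u_1,\dots,u_s\}$, the map $v\mapsto\psi(u,v)$ is a uniform line, unless $x''=0$. Also, $g(u,\cdot)$ has degree at most $d$. Hence agreements at points outside $U$ contribute at most $3\eta+q^{-M}+s/q\le4\eta$ to the expectation.

By (P1.5), except with probability $4d/(\eta q)$, no nonzero member of $\mathcal P$ satisfies the constraint. In that event, every nonzero $g\in\mathcal G$ differs from $P\circ\psi$ for all $P\in\mathcal P$, so agreements inside $U$ contribute at most $2\kappa/(\eta q)$. Since $(4d+2\kappa)/(\eta q)\le\eta$, (P1.6) follows.

We can now prove (P1.1).

**Case 1: the instance is satisfiable.** Take $P$ from (P1.5). Let Tr be the trace from $F$ onto its subfield $K$ with $Q$ elements, and put

$$W=\{(x,\alpha):\mathrm{Tr}(\alpha P(x))=0\}.$$

Its density is at most $1/Q+d/q\le\omega/L$. If $P$ satisfies the constraint, then $P\circ\psi\in\mathcal G$. The $K$-linear map $\alpha\mapsto(\mathrm{Tr}(\alpha_iP(x_i)))_i$ then sends the admissible $\alpha$ into the hyperplane of $K^D$ whose coordinates sum to zero. It therefore vanishes with probability at least $Q^{1-D}$. So $W$ contains at least a fraction $\beta$ of the edges.

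**Case 2: the instance is not satisfiable.** Let $W$ have density at most $\omega$. Fix a nontrivial additive character $\chi$ of $F$, and write

$$1_W(x,\alpha)=\sum_{b\in F}\widehat W_x(b)\chi(\alpha b),\qquad\text{so that}\quad\sum_b|\widehat W_x(b)|^2\le1.$$

Call the choice of $\xi_1,\dots,\xi_{2\kappa}$ *good* if evaluation at the first $\kappa$ points is injective on $\mathcal G$, and so is evaluation at the next $\kappa$. Each new point shrinks a nonzero kernel except with probability $\kappa/q$. So the choice is good except with probability $2\kappa^2/q$. For a good choice, the probability over $\alpha$ that the edge lies in $W$ equals

$$\sum_{g\in\mathcal G}\ \prod_{i=1}^D\widehat W_{x_i}(g(\xi_i)).$$

*The term $g=0$.* It is nonnegative, and its mean over the $\xi_i$ is $\omega_\psi^D$, where $\omega_\psi=\mathbb E_\xi\widehat W_{\psi(\xi)}(0)$. The points $\psi(u,v)$ and $\psi(u',v')$ are independent and uniform unless $\Pi(u)v'=\Pi(u')v$. This holds for at most a fraction $(s+1)/q$ of the pairs. So the mean square deviation of $\omega_\psi$ from the density of $W$ is at most $(s+1)/q$. By Markov's inequality, this term contributes at most $(2\omega)^D+(s+1)/(q\omega^2)$.

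*The terms $g\ne0$.* Apply Cauchy–Schwarz to the two blocks of $\kappa$ points. Injectivity gives

$$\sum_{g\in\mathcal G}\prod_{i=1}^{2\kappa}|\widehat W_{x_i}(g(\xi_i))|\le\prod_{i=1}^{2\kappa}\Big(\sum_b|\widehat W_{x_i}(b)|^2\Big)^{1/2}\le1.$$

After averaging over $\xi_D$, these terms therefore contribute at most $\max_{g\ne0}\mathbb E_\xi|\widehat W_{\psi(\xi)}(g(\xi))|$. At each $x$, at most $\eta^{-2/3}$ values $b$ have $|\widehat W_x(b)|\ge\eta^{1/3}$. These values are covered by at most $\eta^{-2/3}$ functions $\varphi$. By (P1.6), the expected maximum is at most $\eta^{1/3}+5\eta\cdot\eta^{-2/3}=6\eta^{1/3}$.

The fraction of edges inside $W$ is thus at most

$$(2\omega)^D+\frac{s+1}{q\omega^2}+\frac{2\kappa^2}q+6\eta^{1/3}.$$

The first term equals $\beta/(2L)$. Since $\eta^{1/3}\le Q^{-2D}$, $\kappa<Q$ and $J\geq48$, the others sum to less than $Q^{-D}\le\beta/(2L)$. This proves (P1.1), and completes the proof of Theorem 1. □

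### 3.4 Arbitrarily many clauses under RP ≠ NP

Without invented predicates, a polynomial reduction suffices. By Lemma 2, the next theorem implies the main theorem of Jappy et al. (1996).

**Theorem 2** *Let $b>0$ be a constant and $\gamma=(\log n)^{-b}$. If RP ≠ NP, there is no polynomial time $\gamma$-weak learner using $\bigcup_k k$-HORN.*

**Proof** An instance of Label Cover is a bipartite graph in which each edge specifies the pairs of labels allowed at its endpoints. For every constant $b'$, given an instance of size $\nu$ with at most $\nu$ labels, it is NP-hard to decide whether some labelling satisfies all edges, or none satisfies more than a fraction $(\log\nu)^{-b'}$ of them (Dinur and Steurer, 2014, Corollary 1.4). We decode lists of labels in the standard way, as in (Dinur and Safra, 2004).

Use one predicate $a_{e,x,y}$ for each edge $e=(u,v)$ and allowed pair $(x,y)$. Pad with predicates which are always present, so that $n=\nu^3$. Let $d_u$ be the probability that a random edge contains $u$, so that $\sum_u d_u=2$. Positive and negative examples again have weight $1/2$ each.

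A negative example omits exactly the predicates of one random edge. For a positive example, mark each vertex-label pair $(u,x)$ independently with probability $\gamma d_u/2$. Omit $a_0$, and every predicate which mentions a marked pair.

Put $\Omega=2(\log n)^2/\gamma$, and choose $b'$ so that $(\log\nu)^{-b'}\le(\gamma/2)(\gamma/(2\Omega))^2$.

- **Case 1: a labelling satisfies all edges.** The simple clause containing the corresponding predicate of each edge rejects every negative example. It rejects a positive one with probability at most $\gamma$. So the learner reaches error $1/2-\gamma$ with probability at least $2/3$.

- **Case 2: no labelling satisfies more than a fraction $(\log\nu)^{-b'}$.** By Lemma 1 we may consider simple clauses only. Given one, let $W_u$ be the set of labels it mentions at $u$. Call it *heavy* if $\sum_u d_u|W_u|>\Omega$. A heavy clause covers a positive example with probability at most $\exp(-(\log n)^2)$.

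  Suppose a clause which is not heavy rejects a fraction $f$ of the negative examples. It then mentions an allowed pair on a fraction $f$ of the edges. At most a fraction $\gamma/2$ of the edges have $|W_u|+|W_v|>2\Omega/\gamma$. Picking labels at random from the lists thus satisfies an expected fraction at least $(f-\gamma/2)(\gamma/(2\Omega))^2$. Hence $f\le\gamma$.

  A polynomial number of clauses therefore covers either at most a fraction $\gamma$ of the positive examples, or at least a fraction $1-\gamma$ of the negative ones. Its error is at least $1/2-\gamma/2$.

Sampling distinguishes the two cases in polynomial time. Thus NP ⊆ BPP, which implies NP = RP. □

## 4 CONSEQUENCES FOR RESTRICTED ILP CLASSES

### 4.1 Determinate and local clauses

A simple clause has arity one and no variable outside its head. It is therefore $ij$-determinate for all $i\ge0$ and $j\ge1$, and $l$-local for all $l\ge0$. So the next result applies to each restriction of $k$-HORN considered by Jappy et al. (1996).

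**Theorem 3** *Let $\mathcal C$ contain the simple clauses, and let $opt$ be the least error in $\mathcal C$. No polynomial time learner guarantees error at most $\varrho\cdot opt+1/3$, with probability $2/3$, in either of these situations:*

1. *it returns a Horn program, $\varrho=2^{(\log n)^\theta}$ with $0<\theta<1/2$, and NP ⊄ RQP;*
2. *it returns a member of $\bigcup_k k$-HORN, $\varrho=(\log n)^b$ with $b>0$ constant, and RP ≠ NP.*

**Proof** Apply Theorem 1 with a slightly larger $\theta$, or Theorem 2 with a larger $b$. If a simple clause has error at most $\gamma$, then $\varrho\cdot opt\le\varrho\gamma=o(1)$. The learner would thus be $\gamma$-weak for large $n$. □

### 4.2 PAC learning a few clauses

A constant number of simple clauses is PAC-learnable by Horn programs, through the CNF representation recalled in section 1. Our reduction shows that this fails for logarithmically many.

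**Theorem 4** *Assume NP ⊄ RQP, and let $0<\theta<1/2$. Unions of at most $\log n$ simple clauses with disjoint bodies are not PAC-learnable by Horn programs in polynomial time, even to error $1/2-2^{-(\log n)^\theta}$. Without the bound on the number of clauses, the same holds for quasi-polynomial time.*

**Proof** Take $r\le w$ disjoint copies of the hypergraph of section 3.1, so that $n=r|E|$. Keep the values of $p$ and $\sigma$. We still have $\gamma\ge8/w$.

In the unsatisfiable case, any $r\mu$ edges include $\mu$ edges of one copy. So (P1.2) applies with $r\mu$ in place of $\mu$, and $B\sigma\le32(\log n)/w^4$. Every program returned still has error at least $1/2-1/w$.

In the satisfiable case, take the clause of Case 1 in each copy. The copies are independent, so the union of these clauses mislabels an example with probability at most $(2/w)^r+re^{-w}$. Choose $r=\log|E|$ for the first claim and $r=w$ for the second. This probability, multiplied by the running time of the learner, tends to zero. The sample is therefore within statistical distance $o(1)$ of one labelled by the union, and we conclude as in Theorem 1. □

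**Remark** In Boolean terms, read-once monotone DNF formulas are not weakly learnable by monotone circuits in quasi-polynomial time. Cavalar et al. (2026) obtained a time bound of $n^{\Omega(\log n)}$ for general monotone formulas, under the randomized Exponential Time Hypothesis. Theorem 4 has a smaller target class, a weaker assumption and a larger time bound.

## 5 CONCLUDING REMARKS

Enlarging the hypothesis language is the usual answer to a negative result on proper learning. We have shown that, for robust learning, this answer fails throughout function-free Horn logic: a single clause may be almost perfect while every program that can be found efficiently is almost useless.

Two questions remain. First, we have not proved Theorem 1 under RP ≠ NP, even for polynomial time learners. The obstacle is the size of the hypergraph in (P1.1), since the examples are sampled in time polynomial in that size. Second, our proofs use monotonicity in an essential way, and say nothing about programs with negation.
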